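\documentclass[10pt, a4paper]{scrartcl}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\qed}{\hfill$\Box$}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\G}{\mathcal{G}}

\numberwithin{equation}{section}

\title{The exact limit of precision at the top for partly labelled binormal data with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the best precision at the top and recall at the top that any method can guarantee on a large, partly labelled collection of documents. The features are binormal with unknown means and an arbitrary unknown common covariance matrix, and their number is proportional to the size of the collection. The optimum is given by a variational formula in one real variable, and a single ranking attains it for all top fractions. The classical plug-in classifier always falls short of it. For well separated classes, any positive fraction of labels is almost as good as all labels. The optimum can also jump as the labelled fraction grows.
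\\[1ex]
\textsc{Keywords:} Precision@k, recall@k, plug-in classifier, binormal model, semi-supervised learning, minimax risk, phase transition.
\end{abstract}


\section{Introduction}
\label{se:intro}

A retrieval method receives a collection of documents, some of which have been judged relevant or non-relevant, and marks $k$ of the others. Precision at the top and recall at the top measure how many relevant documents it finds \citep{Joachims}. If the joint distribution of features and labels is known, both measures are maximised by thresholding the posterior probability of relevance \citep{ClemenconVayatis, Tasche}.

\citet{Tasche} drew two suggestions from this fact. The binormal model with equal variances can serve as a benchmark, since its optimum is computable. And a classifier that plugs in an estimate of the posterior probability may be competitive with other methods. When there are many features, however, no method that learns from data comes close to the optimum for known parameters. The appropriate benchmark is then the best precision that can be \emph{learnt}. It has to allow for the fact that the method sees the documents which it ranks, and that these carry information about the parameters. In this paper we compute this benchmark and compare the plug-in classifier with it.

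The closest earlier results are of three kinds:
\begin{itemize}
\item The limiting performance of the plug-in classifier, i.e.\ Fisher's linear discriminant, and of its regularised versions is known. See \citet{WangJiang}, \citet{DobribanWager} and the work of Raudys and others cited there. These results concern particular methods. \citet{DasGupta} studied optimality among invariant rules for classifying one new observation.
\item \citet{LelargeMiolane} found the limiting Bayes error for partly labelled data from two symmetric classes whose covariance matrix is known to be a multiple of the identity.
\item \citet{DavisDiazWang} studied clustering with unknown covariance by means of the linear span of the features. They obtained the optimal exponential order of the error when the number of observations exceeds the dimension by at least a logarithmic factor.
\end{itemize}
Theorem~\ref{th:main} below gives the exact minimax value over all methods, for an arbitrary unknown covariance matrix and dimension proportional to the number of documents. It covers all class proportions, top fractions and misclassification costs. To the best of our knowledge, this value was not known even for the plain classification error.

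The main step is a formula for the information about the labels in the span of the features. It can be read as a statement about linear measurements of a signal. But the measurement vectors depend on the signal and all outcomes are zero, as in the Wishart planted ensemble of \citet{Hamze}. The theorems of \citet{ReevesPfister} and \citet{Barbier} therefore do not apply. From \citet{ReevesPfister} we take the idea of adding one measurement at a time, and from \citet{Mourrat} and \citet{ChenMourratXia} the idea of comparing this with a Gaussian perturbation by means of a Hamilton--Jacobi equation. We solve a discrete version of that equation pathwise, so that no concentration inequality for the likelihood is needed. The use of the triangular group follows \citet{GiriKieferStein}. Differentiating entropies with respect to side information is familiar from coding theory \citep{Measson}.

The plan of the paper is the following:
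\begin{itemize}
\item Section~\ref{se:main} introduces the setting and states the main result.
\item Section~\ref{se:span} proves the information formula for the span of the features.
\item Section~\ref{se:prior} constructs a prior under which the features reveal almost nothing beyond their span.
\item Section~\ref{se:precision} applies these two results to precision and recall at the top.
\item Section~\ref{se:plugin} compares the optimum with the plug-in classifier, and Section~\ref{se:concl} concludes.
\end{itemize}


\section{Selection from a partly labelled collection}
\label{se:main}

\begin{assumption}\label{as:model}
The numbers $p,\lambda,\gamma\in(0,1)$ and $\Delta>0$ are fixed. There are $n$ independent documents with $d$ features each, where $n\to\infty$ and $d/n\to\gamma$.
\begin{itemize}
\item Document $i$ has a label $Y_i\in\{0,1\}$ with $\P[Y_i=1]=p$.
\item Given $Y_i=y$, its feature vector $X_i\in\mathbb{R}^d$ has distribution $\mathcal{N}(\mu_y,\Sigma)$. The triple $(\mu_0,\mu_1,\Sigma)$ is an unknown element of
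\[
\mathcal{P}_n=\bigl\{(\mu_0,\mu_1,\Sigma):\ \Sigma \text{ positive definite},\ (\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)=\Delta^2\bigr\}.
\]
\item Independently of $(X_i,Y_i)$, the document is judged with probability $\lambda$. In that case $J_i=Y_i$, and otherwise $J_i=\ast$. We write $U=\{i:J_i=\ast\}$.
\end{itemize}
\end{assumption}
Let $Y$ and $J$ be the vectors of the $Y_i$ and $J_i$, and let $X$ be the $n\times d$ matrix with rows $X_i$.

\begin{definition}\label{de:rule}
Let $0<\alpha<1$. A \emph{selection rule} is a measurable, possibly randomised, function of $(X,J)$ that returns a subset of $U$ with $k=\lceil\alpha|U|\rceil$ elements. Its \emph{precision} and \emph{recall} are the number of selected positive documents divided by $k$ and by $\sum_{i\in U}Y_i$ respectively, with $0/0=0$.
\end{definition}

The result is expressed in terms of the one-dimensional binormal model, in which $\rho Y_1+N$ is observed. Here and below, $N$ is an independent standard normal variable, with distribution function $\Phi$. The optimal precision at the top fraction $\alpha$ in this model is \citep[cf.][Section~4]{Tasche}
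\begin{equation}\label{eq:Pi}
\Pi_\alpha(\rho)=\frac{p\,\Phi(\rho-x)}{\alpha},\qquad\text{where } x \text{ solves }\ p\,\Phi(\rho-x)+(1-p)\,\Phi(-x)=\alpha .
\end{equation}
It is continuous and strictly increasing in $\rho\ge0$. We denote entropy, mutual information and Kullback--Leibler divergence by $H$, $I$ and $\KL$, with natural logarithms. Put
\[
\beta=1-\gamma,\qquad s=p(1-p)\Delta^2,\qquad H_p(x)=H(Y_1\mid \sqrt{x}\,Y_1+N),
\]
and for $0\le\eta<1$ define
\begin{subequations}
\begin{align}
G(\eta)&=\frac{\beta}{2}\log\Bigl(1+\frac{(\gamma+s)\,\eta}{\beta}\Bigr)+\frac{\gamma}{2}\log(1-\eta),\label{eq:G}\\
\Psi(\eta)&=G(\eta)+(1-\lambda)\,H_p(\Delta^2\eta).\label{eq:Psi}
\end{align}
\end{subequations}
The function $G$ is strictly concave and tends to $-\infty$ as $\eta\to1$. Its maximiser and maximum are
\begin{equation}\label{eq:eta1}
\eta_1=\frac{\beta s}{\gamma+s},\qquad G(\eta_1)=\frac\beta2\log(1+s)+\frac\gamma2\log(1-\eta_1).
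\end{equation}

Let $E=\{x\in\mathbb{R}^n:\sum_i x_i=0\}$, and let $V\subset E$ be the span of the centred columns of $X$. Invertible affine transformations of the features do not change $V$. Hence the distribution of $(Y,V,J)$ is the same for all elements of $\mathcal{P}_n$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:model}, suppose that $\Psi$ has a unique maximiser $\eta^\ast$, and let $\rho^\ast=\Delta\sqrt{\eta^\ast}$. Then for every $\alpha\in(0,1)$ the following statements hold:
\begin{itemize}
\item[(i)] With the suprema taken over all selection rules, which may depend on $p$, $\lambda$ and $\Delta$,
\[
\lim_{n\to\infty}\sup\,\inf_{\mathcal{P}_n}\E[\mathrm{precision}]=\Pi_\alpha(\rho^\ast),\qquad
\lim_{n\to\infty}\sup\,\inf_{\mathcal{P}_n}\E[\mathrm{recall}]=\frac{\alpha}{p}\,\Pi_\alpha(\rho^\ast).
\]
\item[(ii)] Both limits are attained by selecting the $k$ documents in $U$ with the largest values of $\P[Y_i=1\mid V,J]$.
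\item[(iii)] They are also attained by the top $k$ documents of a ranking that uses no knowledge of $p$, $\lambda$, $\Delta$ or $\alpha$.
\end{itemize}
\end{theorem}
Thus the need to learn the parameters has the same effect as multiplying the squared distance of the classes by the \emph{efficiency} $\eta^\ast$.

\begin{remark}\label{rm:comments}\ \normalfont
\begin{itemize}
\item[(i)] For fixed $p,\gamma,\Delta$, the maximiser is unique for all but countably many $\lambda$. Indeed, $H_p$ is strictly decreasing. So for $\lambda<\lambda'$ no maximiser for $\lambda$ exceeds a maximiser for $\lambda'$, and the open intervals spanned by the sets of maximisers are disjoint. Exceptions do occur, by Corollary~\ref{co:compare}~(iii).
\item[(ii)] Suppose that any subset of $U$ may be selected, at cost $a$ per missed positive and $b$ per selected negative document. The proof also shows that the minimax expected cost per document in $U$ converges to the Bayes cost of the one-dimensional model with $\rho=\rho^\ast$. For $p=1/2$, the minimax classification error converges to $\Phi(-\rho^\ast/2)$.
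\item[(iii)] The probabilities in Theorem~\ref{th:main}~(ii) are sums over all labellings of $U$. We make no claim that they can be computed in polynomial time.
\end{itemize}
\end{remark}


\section{The information in the span of the features}
\label{se:span}

In this section $J$ may be any \emph{side information}. By this we mean that the $J_i$ are generated from the $Y_i$, with independent randomness, by one fixed Markov kernel with finitely many output values. We write $\P(Y\mid\cdot)$ for the conditional probability of the realised label vector. The letters $c,C$ denote positive constants that do not depend on $n$, and $n$ is always assumed to be large.

\begin{proposition}\label{pr:info}
For every side information $J$, with convergence in $L^1$,
\begin{equation}\label{eq:info}
-\frac1n\log\P(Y\mid V,J)\ \longrightarrow\ \max_{0\le\eta<1}\Bigl\{G(\eta)+H\bigl(Y_1\mid J_1,\Delta\sqrt\eta\,Y_1+N\bigr)\Bigr\}-G(\eta_1).
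\end{equation}
Moreover, $n^{-1}\,\E\,\KL(\P_{V|Y}\,\|\,\mathrm{unif})\to G(\eta_1)$, where $\mathrm{unif}$ is the uniform distribution on the $d$-dimensional subspaces of $E$.
\end{proposition}

We begin with a reformulation. By invariance, let $\mu_0=0$, $\mu_1=(\Delta,0,\ldots,0)$ and $\Sigma=\mathrm{Id}$. The first column of $X$ is then $\Delta Y+\zeta$ with $\zeta$ standard normal in $\mathbb{R}^n$. Put
\[
S_i=\frac{\Delta(Y_i-p)+\zeta_i}{\sqrt{1+s}} .
\]
Let $\bar S$ be the projection of $S$ on $E$ and $\hat S=\bar S/|\bar S|$. The $S_i$ are i.i.d.\ with mean $0$, variance $1$ and finite fourth moment, so
\begin{equation}\label{eq:norm}
\E\bigl|\hat S-S/\sqrt n\bigr|^2=O(1/n).
\end{equation}
The other columns of $X$ are pure noise. Given $(Y,S)$, the orthogonal complement of $V$ in $E$ is therefore a uniformly distributed subspace of $E\cap\hat S^\perp$ of dimension $m=n-1-d$. We may assume that it is spanned by vectors $W_1,\ldots,W_m$ that are conditionally i.i.d.\ with distribution $\mathcal{N}(0,\mathrm{Id}_E-\hat S\hat S^\top)$.

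We add the auxiliary observation $T_r=rS+B_r$, $r\ge0$, where $B$ is an independent Brownian motion in $\mathbb{R}^n$. For $0\le j\le m$ let
\[
\G(j,r)=\sigma\bigl(J,\,W_1,\ldots,W_j,\,(T_t)_{t\le r}\bigr),\qquad b(j,r)=\E[\hat S\mid\G(j,r)].
\]
Under the \emph{reference measure}, $J$ keeps its distribution, the $W_j$ are standard normal in $E$, $T$ is a Brownian motion, and all these are independent. Let $\exp(nL(j,r))$ be the density of $\P$ with respect to the reference measure on $\G(j,r)$. Its existence is part of the proof of Lemma~\ref{le:incr}.

We need the functions
\[
\psi(q)=-\tfrac12\bigl(q+\log(1-q)\bigr),\qquad \Gamma(t,r)=\tfrac12\bigl(r-t\log(1+r/t)\bigr),\qquad\Gamma(0,r)=r/2 .
\]
On $[0,\infty)^2$, the function $\Gamma$ is non-negative, continuous, convex and positively homogeneous, and hence subadditive. For $0\le q<1$ and $x\ge0$,
\begin{equation}\label{eq:dual}
\psi(q)\ge \frac{xq}2-\Gamma(1,x),\qquad (1-q)\,\psi(q)-\frac{q^2}2=-\Gamma(1-q,q).
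\end{equation}
The inequality is $\log y\le y-1$ for $y=(1+x)(1-q)$, and the identity follows by substitution.

\begin{lemma}\label{le:ball}
Let $\hat S'$ be a conditionally independent copy of $\hat S$ given $\G(j,r)$, drawn with fresh randomness, and let $R=\hat S\cdot\hat S'$. There are $c_0\in(0,1)$ and $C$ such that, uniformly in $j\le m$ and $r\ge0$,
\[
\E\bigl[(1-R^2)^{-1}\bigr]\le C(1+r),\qquad \P\Bigl[R>1-\frac{c_0}{1+r}\Bigr]\to0 .
\]
\end{lemma}
\textbf{Proof.} Given $Y$, $J$, $(T_t)_{t\le r}$ and $|\bar S|$, the vector $\hat S$ has a density proportional to $\exp(\xi\cdot x)$ on the unit sphere of $E$, where
\[
\xi=|\bar S|\,\bigl(T_r+\Delta\sqrt{1+s}\;Y\bigr).
\]
If $\hat S$ were uniform, then by rotation invariance it would be uniform on the unit sphere of $E\cap\{W_1,\ldots,W_j\}^\perp$ given $W_1,\ldots,W_j$. Conditioning also on these vectors therefore restricts the density $\exp(\xi\cdot x)$ to that sphere, which has dimension $e=n-2-j\ge d-1$. Conditioning further on $\hat S'$ changes nothing.

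On this sphere, a cap of Euclidean radius $t\le2$ has uniform measure between $(ct)^e$ and $(Ct)^e$. Take $t^2=(1+|\xi|/n)^{-1}$. Integration over the cap of radius $t$ around the mode shows that the density with respect to the uniform distribution is at most
\[
\exp(|\xi|t^2/2)\,(ct)^{-e}\ \le\ \exp(n/2)\,(ct)^{-e}.
\]
For $u\ge1$, the event $1-R^2\le t^2/u$ confines $\hat S$ to two caps of radius $t\sqrt{2/u}$. Since $d/n\to\gamma>0$, we obtain
\[
\P\bigl[(1-R^2)^{-1}\ge u\,(1+|\xi|/n)\bigr]\ \le\ C^nu^{-(d-1)/2}\ \le\ (C'/u)^{(d-1)/2}.
\]
Finally, $|\xi|/n$ is bounded by $C(1+r)$, both in $L^2$ and with probability tending to one, uniformly in $r$. The first claim follows by the Cauchy--Schwarz inequality, and the second from $1-R\ge(1-R^2)/2$. \qed

\medskip
Define
\[
q(j,r)=\min\Bigl\{|b(j,r)|^2,\ 1-\frac{c_0}{1+r}\Bigr\}.
\]
As $|b|^2=\E[R\mid\G]$, Lemma~\ref{le:ball} gives $\E\bigl||b|^2-q\bigr|\to0$ uniformly. The next lemma says that $q$ governs the increments of $L$ in both variables and is almost monotone.

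\begin{lemma}\label{le:incr}
Fix $\bar r>0$. There are numbers $\delta(j,r)\ge0$ with $\max_j\int_0^{\bar r}\delta(j,r)\,dr\to0$ such that, uniformly in $j\le j'\le m$ and $r\le r'\le\bar r$:
\begin{itemize}
\item[(i)] $\E\bigl|L(j,r')-L(j,r)-\frac12\int_r^{r'}q(j,t)\,dt\bigr|\to0$. The derivative $\partial_r\E L(j,r)$ lies in $[0,\frac12]$ and equals $\frac12\E q(j,r)+o(1)$.
\item[(ii)] For $j<m$, the increment $n(L(j+1,r)-L(j,r))$ has bounded second moment. Its conditional mean $D(j,r)$ given $\G(j,r)$ satisfies $\E|D(j,r)-\psi(q(j,r))|\le\delta(j,r)$.
\item[(iii)] $\E\bigl(q(j,r)-q(j',r')\bigr)_+\le\delta(j,r)+\delta(j',r')$.
\end{itemize}
\end{lemma}
\textbf{Proof.} Fix $j$ and let $M_r=\E[S\mid\G(j,r)]$. By the filtering equations for a signal in white noise \citep[Chapters~7 and~8]{LiptserShiryaev}, $\tilde B_r=T_r-\int_0^rM_t\,dt$ is a Brownian motion and
\[
n\,dL=M_r\cdot d\tilde B_r+\tfrac12|M_r|^2\,dr,\qquad dM_r=\Cov(S\mid\G(j,r))\,d\tilde B_r .
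\]
The first equation, $\E|M_r|^2\le n$ and \eqref{eq:norm} give (i). The second gives $\int_0^\infty\E\|\Cov(S\mid\G(j,r))\|_F^2\,dr\le n$ for the Frobenius norm. Put
\[
\delta_0(j,r)=\E\,\|\Cov(\hat S\mid\G(j,r))\|_{\mathrm{op}}^{1/2}.
\]
By \eqref{eq:norm} and H\"older's inequality, $\int_0^{\bar r}\delta_0(j,r)\,dr=O(n^{-1/4})$ uniformly in $j$. If $|w|\le1$ and $w$ is conditionally independent of $\hat S$ given $\G(j,r)$, then
\begin{equation}\label{eq:thermal}
\E\bigl|w\cdot(\hat S-b(j,r))\bigr|\le\delta_0(j,r).
\end{equation}

For (iii), write $b=b(j,r)$ and $b'=b(j',r')$. Then
\[
|b'|^2-|b|^2=|b'-b|^2+2\,b\cdot(\hat S-b)-2\,b\cdot(\hat S-b').
\]
Since $b$ is measurable for both $\sigma$-fields, \eqref{eq:thermal} yields (iii) with $2\delta_0+o(1)$ in place of $\delta$.

We turn to (ii). For $x\in E$ with $|x|<1$, the density of $\mathcal{N}(0,\mathrm{Id}_E-xx^\top)$ with respect to the standard normal distribution on $E$ is
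\[
g_x(w)=(1-|x|^2)^{-1/2}\exp\Bigl(-\frac{(x\cdot w)^2}{2(1-|x|^2)}\Bigr).
\]
Integrals and norms of densities below refer to that standard normal distribution. With $K(z)=(1-z^2)^{-1/2}$, Gaussian integration gives
\[
\int g_x\,g_y=K(x\cdot y),\qquad\int g_x\log g_x=\psi(|x|^2).
\]
Write $\G=\G(j,r)$. By Lemma~\ref{le:ball}, $\E[K(R)\mid\G]$ is almost surely finite, and $|b|<1$. For $t<1$, the mixtures $f_t=\E[g_{t\hat S}\mid\G]$ have inner products $\int f_tf_{t'}=\E[K(tt'R)\mid\G]$. By monotone convergence they form a Cauchy family in $L^2$ as $t\uparrow1$. The corresponding distributions converge weakly to the conditional distribution of $W_{j+1}$ given $\G$, so the limit $f$ is the density of the latter. By induction on $j$ this shows that $L$ exists, and
\[
n\bigl(L(j+1,r)-L(j,r)\bigr)=\log f(W_{j+1}),\qquad D(j,r)=\int f\log f .
\]
The second moment of the increment is $\E\int f\log^2f\le C+C\,\E K(R)$, which is bounded. Furthermore,
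\begin{equation}\label{eq:L2}
\E\|f-g_b\|_2^2=\E\bigl[K(R)-2K(\hat S\cdot b)+K(|b|^2)\bigr].
\end{equation}
By \eqref{eq:thermal}, the three arguments of $K$ differ by at most $2\delta_0$ in $L^1$. The second and third are conditional expectations of $R$, and $K^2$ is convex. So by Lemma~\ref{le:ball} all three values of $K$ are bounded in $L^2$. They are thus uniformly integrable, and their arguments stay away from $\pm1$ in probability. Hence \eqref{eq:L2} is bounded and tends to zero with $\delta_0$, uniformly in $n$, $j$ and $r\le\bar r$.

Now use $|x\log x-y\log y|\le C|x-y|^{1/2}(1+x+y)$ for $x,y\ge0$ and the Cauchy--Schwarz inequality. They give $\E|D-\psi(|b|^2)|\le\omega(\delta_0)$ for a bounded increasing function $\omega$ with $\omega(0+)=0$. As $\psi\le\sqrt2K$, uniform integrability also gives $\E|\psi(|b|^2)-\psi(q)|\to0$. The lemma follows with $\delta=2\delta_0+\omega(\delta_0)+o(1)$. \qed

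\medskip
For $j=0$ the coordinates are independent, and $L(0,r)$ is an average of $n$ i.i.d.\ variables with mean
\[
\varphi(r)=\frac r2-I(S_1;T_{r,1}\mid J_1).
\]
Thus $L(0,r)\to\varphi(r)$ in $L^1$, uniformly for bounded $r$. With $\eta=r/(1+s+r)$ we have
\[
I(S_1;T_{r,1}\mid J_1)=I(Y_1;T_{r,1}\mid J_1)+I(S_1;T_{r,1}\mid Y_1)=I(Y_1;\Delta\sqrt\eta\,Y_1+N\mid J_1)-\tfrac12\log(1-\eta).
\]
Substituting $r=(1+s)\eta/(1-\eta)$ in $\Gamma(\beta,r)$, we find
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_{r\ge0}\{\varphi(r)-\Gamma(\beta,r)\}=\max_{0\le\eta<1}\bigl\{G(\eta)-I(Y_1;\Delta\sqrt\eta\,Y_1+N\mid J_1)\bigr\}.
\end{equation}

\begin{lemma}\label{le:limit}
$L(m,0)\to\Lambda$ in $L^1$.
\end{lemma}
\textbf{Proof.} It suffices to prove $\liminf\E L(m,0)\ge\Lambda$ and $\E(L(m,0)-\Lambda)_+\to0$.

\emph{Lower bound.} Fix $x\ge0$ and $\varepsilon\in(0,1)$. Let $\mathcal{I}_j$ be the interval of length $\varepsilon$ with left endpoint $x(m-j)/n$, and let $A_j$ be the average of $\E L(j,\cdot)$ over $\mathcal{I}_j$. Lemma~\ref{le:incr}~(i),~(ii) and \eqref{eq:dual} give, uniformly in $j$,
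\[
n(A_{j+1}-A_j)=\frac1\varepsilon\int_{\mathcal{I}_{j+1}}\E\Bigl[\psi(q(j,r))-\frac x2\,q(j,r)\Bigr]dr+o(1)\ \ge\ -\Gamma(1,x)+o(1).
\]
Sum over $j<m$ and use that $\E L$ is Lipschitz in $r$. As $m/n\to\beta$, this yields $\liminf\E L(m,0)\ge\varphi(\beta x)-\Gamma(\beta,\beta x)-\varepsilon$. Both $x$ and $\varepsilon$ were arbitrary.

\emph{Upper bound.} Fix $r^\ast$ with $c_0\log(1+r^\ast/3)\ge2$, and let $\bar r=r^\ast+3$. Fix a large integer $i^\ast$ and put $h=\beta/i^\ast$ and $l^\ast=\lceil r^\ast/h\rceil$. Consider the grid
\[
m_i=\lfloor im/i^\ast\rfloor\quad(0\le i\le i^\ast),\qquad r_l=r_0+lh\quad(0\le l\le l^\ast+1).
\]
By averaging, we can choose a non-random $r_0\in[0,h]$, depending on $n$, such that $n^{-1}\sum_{j\le m}\delta(j,r_l)\to0$ for all $l\le l^\ast$. Let
\[
L_{i,l}=L(m_i,r_l),\qquad v_{i,l}=\frac1h\int_{r_l}^{r_{l+1}}q(m_i,r)\,dr\ \le\ 1-\frac{c_0}{3+lh}.
\]
In the rest of the proof, $o(1)$ denotes random variables that tend to zero in $L^1$ as $n\to\infty$ with $h$ fixed. For $i\ge1$ and $l\le l^\ast$ we have
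\begin{equation}\label{eq:scheme}
L_{i,l+1}-L_{i,l}=\frac h2\,v_{i,l}+o(1),\qquad L_{i,l}-L_{i-1,l}\le h\,\psi(v_{i,l})+o(1).
\end{equation}
The equation is Lemma~\ref{le:incr}~(i). For the inequality, part (ii) and the orthogonality of martingale differences give
\[
L_{i,l}-L_{i-1,l}=\frac1n\sum_{m_{i-1}\le j<m_i}\psi(q(j,r_l))+o(1).
\]
By part (iii), $\E(q(j,r_l)-v_{i,l})_+\le\delta(j,r_l)+o(1)$ for these $j$. The inequality follows because $\psi$ is increasing and Lipschitz on the range of $q$.

Combining \eqref{eq:scheme} with the identity in \eqref{eq:dual}, we get for $v=v_{i,l}$
\begin{equation}\label{eq:step}
L_{i,l}\ \le\ (1-v)\,L_{i-1,l}+v\,L_{i,l+1}-\Gamma\bigl(h(1-v),hv\bigr)+o(1).
\end{equation}
Keep all observations fixed and run an auxiliary random walk on the grid. It starts at $(i^\ast,0)$. From $(i,l)$ it moves to $(i,l+1)$ with probability $v_{i,l}$, and otherwise to $(i-1,l)$. It stops at the first point $(i',l')$ with $i'=0$ or $l'=l^\ast$, which takes at most $i^\ast+l^\ast=O(1/h)$ steps. Let $\sigma_1$ and $\sigma_2$ be the sums of $h(1-v)$ and of $hv$ over its steps, and write $\E'$ for expectation over the walk. Iteration of \eqref{eq:step} and subadditivity of $\Gamma$ give
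\begin{equation}\label{eq:walk}
L_{i^\ast,0}\ \le\ \E'\bigl[L_{i',l'}-\Gamma(\sigma_1,\sigma_2)\bigr]+o(1).
\end{equation}
We make two observations, in which the constants are non-random.
\begin{itemize}
\item The process $c_0\log(3+lh)+ih$ has increments bounded by $h$. Its drift is at most $c_0h/(3+lh)-(1-v)h\le0$. If $l'=l^\ast$, then the process, and hence its martingale part, has increased by at least $2-\beta>1$. By Chebyshev's inequality this has probability $O(h)$. Also, $L_{i',l'}\le C+o(1)$ in all cases, by \eqref{eq:scheme}.
\item The quantity $hl'-\sigma_2=\sigma_1-h(i^\ast-i')$ is the final value of a centred martingale and has variance $O(h)$. If $i'=0$, then $h(i^\ast-i')=\beta$ and $L_{i',l'}=\varphi(hl')+O(h)+o(1)$.
\end{itemize}
Since $\Gamma$ is uniformly continuous on bounded sets, \eqref{eq:walk} implies
\[
L_{i^\ast,0}\ \le\ \E'\bigl[\varphi(hl')-\Gamma(\beta,hl')\bigr]+\epsilon(h)+o(1)\ \le\ \Lambda+\epsilon(h)+o(1),
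\]
where $\epsilon(h)$ is non-random and tends to zero with $h$. By Lemma~\ref{le:incr}~(i), $L(m,0)\le L_{i^\ast,0}+o(1)$. Let first $n\to\infty$ and then $h\to0$. \qed

\medskip
\textbf{Proof of Proposition~\ref{pr:info}.} Apply the Gram--Schmidt procedure to $W=(W_1,\ldots,W_m)$. This gives an orthonormal basis of the complement of $V$ and an independent triangular factor. Both conditionally on $(Y,S)$ and under the reference measure, the basis is uniform given $V$. The triangular factor has independent entries, standard normal off the diagonal. Its $j$th squared diagonal entry is $\chi^2_{n-1-j}$ in the first case and $\chi^2_{n-j}$ in the second.

In particular, $\P(Y\mid V,J)=\P(Y\mid W,J)$. Write $L^J$ for $L(m,0)$, and $L^Y$ for the same variable with side information $Y$. Bayes' formula gives
\[
-\tfrac1n\log\P(Y\mid V,J)=-\tfrac1n\log\P(Y\mid J)+L^J-L^Y .
\]
The three terms converge in $L^1$ to $H(Y_1\mid J_1)$, $\Lambda$ and $G(\eta_1)$ respectively. With \eqref{eq:Lambda} this proves \eqref{eq:info}. Finally,
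\[
n\,\E L^Y=\E\,\KL(\P_{V|Y}\,\|\,\mathrm{unif})+\sum_{j=1}^m\KL(\chi^2_{n-1-j}\,\|\,\chi^2_{n-j}).
\]
Each term of the sum is $O(1/d)$, which proves the second claim. \qed


\section{A least favourable prior}
\label{se:prior}

A selection rule need not be a function of $V$. Regularised rules, for instance, are not. The Hunt--Stein argument cannot be applied to all affine maps, because their group is not amenable for $d\ge2$. We apply it to the triangular subgroup, and then choose the difference of the means such that the remaining information is negligible.

Let $\theta\in\mathbb{R}^d$ be random with $|\theta|=\Delta$, independent of the labels. Let $\Xi$ be the matrix with rows $Y_i\theta+N_i$, where the $N_i$ are independent standard normal vectors. Let $F=(F_1,\ldots,F_d)$ be the Gram--Schmidt orthonormalisation of the centred columns of $\Xi$, and let $V$ be its span. Then $(Y,V)$ has the same distribution as before.

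\begin{lemma}\label{le:HS}
For every $n$ and $\varepsilon>0$ there is a prior on $\mathcal{P}_n$ under which $(Y,J,X)$ is within total variation distance $2\varepsilon$ of $(Y,J,X')$, where $X'$ is a function of $F$ and independent randomness.
\end{lemma}
\textbf{Proof.} Consider the group of maps $x\mapsto Ax+a$, with $A$ lower triangular with positive diagonal. It acts on matrices row by row, and $\Xi=gF$ for a random element $g$. Choose a compact set $\mathcal{K}$ with $\P[g\notin\mathcal{K}]\le\varepsilon$. The group is solvable and hence amenable. By Reiter's condition \citep{Paterson}, there is a random element $g_0$ such that the distributions of $g_0$ and $g_0g'$ are within total variation distance $\varepsilon$ for all $g'\in\mathcal{K}$. Take $g_0$ independent of everything else, and put $X=g_0\Xi=g_0gF$ and $X'=g_0F$. Given $(g_0,\theta)$, the matrix $X$ follows a model in $\mathcal{P}_n$. Conditioning on $(Y,J,\Xi)$ gives the bound. \qed

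\begin{lemma}\label{le:prior}
The distribution of $\theta$ can be chosen such that $I(Y;F\mid V)=o(n)$. Then \eqref{eq:info} also holds with $F$ in place of $V$.
\end{lemma}
\textbf{Proof.} Let $\mathrm{unif}$ also denote the uniform distribution on orthonormal $d$-frames in $E$. By the chain rule,
\[
I(Y;F\mid V)\ \le\ \E\,\KL(\P_{F|Y}\,\|\,\mathrm{unif})-\E\,\KL(\P_{V|Y}\,\|\,\mathrm{unif}).
\]
By Proposition~\ref{pr:info} and a diagonal argument, it suffices to make the first term at most $n(G(\eta_1)+O(\varepsilon)+o(1))$ for each small $\varepsilon>0$.

For $0\le t\le\gamma$ we have $1-t-\eta_1\ge\beta\gamma/(\gamma+s)>0$. Define
\[
w(t)=\frac{1-\eta_1}{p(1-p)(1-t-\eta_1)},\qquad\tau(t)=\frac{\eta_1\,w(t)}{1-t-\eta_1}.
\]
Direct calculation shows that
\begin{equation}\label{eq:ode}
w'(t)=\frac{w(t)+\tau(t)}{1-t},\qquad w(0)=\frac1{p(1-p)},\qquad\int_0^\gamma\tau(t)\,dt=\Delta^2 .
\end{equation}
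Let $d'=\lfloor(1-\varepsilon)d\rfloor$. At first, take $\theta_1,\ldots,\theta_{d'}$ independent with $\theta_j\sim\mathcal{N}(0,\tau(j/n)/n)$. Let $u_j$ be the projection of $Y$ on $E_j=E\cap\{F_1,\ldots,F_j\}^\perp$. Given $Y$ and $F_1,\ldots,F_{j-1}$, the vector $F_j$ is the direction of a centred normal vector in $E_{j-1}$ with covariance $\mathrm{Id}+n^{-1}\tau(j/n)\,u_{j-1}u_{j-1}^\top$. This has two consequences. First, by data processing, the conditional divergence of $F_j$ from the uniform distribution is at most
\[
\Gamma\bigl(1,\ \tau(j/n)\,|u_{j-1}|^2/n\bigr).
\]
Second, if $Y$ is not constant, then $w_j=n/|u_j|^2$ satisfies
\[
w_j=w_{j-1}+\bigl(w_{j-1}+\tau(j/n)\bigr)\,\vartheta_j ,
\]
where $\vartheta_j$ is independent of the past and is the ratio of independent $\chi^2_1$ and $\chi^2_{n-j-1}$ variables. It has mean $1/(n-j-3)$ and variance $O(n^{-2})$. Also $w_0\to w(0)$ in probability. The recursion is linear. Hence, for bounded $w_0$, the conditional means of the $w_j$ given $Y$ follow an Euler scheme for \eqref{eq:ode}, and their conditional variances are $O(1/n)$. So $w_{\lfloor tn\rfloor}\to w(t)$ in probability.

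Since $|u_j|^2\le n$, bounded convergence shows that the expected divergence of $(F_1,\ldots,F_{d'})$ given $Y$, divided by $n$, has upper limit at most
\begin{align*}
\int_0^\gamma\Gamma\Bigl(1,\frac{\eta_1}{1-t-\eta_1}\Bigr)dt
&=\Bigl[\frac{1-t}2\,\log\frac{1-t}{1-t-\eta_1}\Bigr]_0^\gamma\\
&=\frac\beta2\log\frac{\gamma+s}\gamma+\frac12\log(1-\eta_1)\ =\ G(\eta_1).
\end{align*}
The last step uses \eqref{eq:eta1} and $1-\eta_1=\gamma(1+s)/(\gamma+s)$.

By \eqref{eq:ode}, the event $\sum_{j\le d'}\theta_j^2\le\Delta^2$ has probability $a_n\to1$. We now condition $\theta$ on it. The indicator of the event carries information at most $\log2$. So the new divergence is at most $a_n^{-1}$ times the sum of the old one and $\log2$. Put $\theta_j=0$ for $d'<j<d$, and choose $\theta_d\ge0$ such that $|\theta|=\Delta$. The columns with $\theta_j=0$ add no divergence. By convexity and data processing, the last column adds at most $n\,\E\theta_d^2/2=n(O(\varepsilon)+o(1))$. This proves the first claim.

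For any side information, $\log\P(Y\mid F,J)-\log\P(Y\mid V,J)$ has mean $I(Y;F\mid V,J)\le I(Y;F\mid V)=o(n)$. It is a log-likelihood ratio, so its negative part has mean at most $1$. Hence it is $o(n)$ in $L^1$, which proves the second claim. \qed


\section{Application to precision at the top and recall at the top}
\label{se:precision}

Precision at the top depends on the whole distribution of the posterior probabilities, not only on an entropy. We recover this distribution by varying the side information in \eqref{eq:info}. From now on, $J$ again denotes the judgements of Assumption~\ref{as:model}. Let
\[
\pi^\eta=\P\bigl[Y_1=1\mid\Delta\sqrt\eta\,Y_1+N\bigr].
\]

\begin{lemma}\label{le:law}
Let $\mathcal{O}$ be either $V$ or the frame $F$ of Lemma~\ref{le:prior}. If $\eta^\ast$ is the unique maximiser of $\Psi$, then the empirical distribution of the values $\P[Y_i=1\mid\mathcal{O},J]$, $i\in U$, converges weakly in probability to the distribution of $\pi^{\eta^\ast}$.
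\end{lemma}
\textbf{Proof.} A subscript $-i$ means that coordinate $i$ is omitted. The variable $\pi_i=\P[Y_i=1\mid\mathcal{O},J_{-i}]$ is independent of the event $\{i\in U\}$, and on this event it equals $\P[Y_i=1\mid\mathcal{O},J]$.

Fix $z\in(0,1)$. Let $Z_i$ be the product of $Y_i$ and an independent Bernoulli variable with mean $z$. If $Y_i$ has mean $x$, the mutual information of $Y_i$ and $Z_i$ is the concave function
\begin{equation}\label{eq:kappa}
\kappa(x)=-z\,x\log x+\sum_{j\ge2}\frac{z^j\,(x-x^j)}{j(j-1)} .
\end{equation}
Let $A(\eta)=\E\kappa(\pi^\eta)$. We claim that
\begin{equation}\label{eq:claim}
\frac1n\sum_{i\in U}\kappa(\pi_i)\ \longrightarrow\ (1-\lambda)\,A(\eta^\ast)\quad\text{in }L^1 .
\end{equation}
Let $J^{\lambda'}$ reveal each $Y_i$ with probability $\lambda'$, and let $Z^\varepsilon$ independently reveal each $Z_i$ with probability $\varepsilon$. For the side information $(J^{\lambda'},Z^\varepsilon)$, the limit in \eqref{eq:info} is
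\[
\mathcal{E}(\lambda',\varepsilon)=\max_\eta\bigl\{G(\eta)+(1-\lambda')\bigl(H_p(\Delta^2\eta)-\varepsilon A(\eta)\bigr)\bigr\}-G(\eta_1).
\]
As $(\lambda',\varepsilon)\to(\lambda,0)$, all maximisers converge to $\eta^\ast$. Inserting a maximiser for $(\lambda',0)$ into the problem for $(\lambda',\varepsilon)$, and conversely, shows that
\begin{equation}\label{eq:deriv}
\frac{\mathcal{E}(\lambda',0)-\mathcal{E}(\lambda',\varepsilon)}{\varepsilon\,(1-\lambda')}\ \longrightarrow\ A(\eta^\ast).
\end{equation}

The coordinates of $Z^\varepsilon$ are generated independently from those of $Y$. Given $(\mathcal{O},J)$, the mutual information of the two vectors is therefore at most the sum over the coordinates:
\[
\E\Bigl[\log\frac{\P(Y\mid\mathcal{O},J,Z^\varepsilon)}{\P(Y\mid\mathcal{O},J)}\,\Big|\,\mathcal{O},J\Bigr]\ \le\ \varepsilon\sum_{i\in U}\kappa(\pi_i).
\]
Divided by $n$, the left-hand side converges in $L^1$ to $\mathcal{E}(\lambda,0)-\mathcal{E}(\lambda,\varepsilon)$. Letting $\varepsilon\to0$ and using \eqref{eq:deriv}, we get
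\[
\E\Bigl((1-\lambda)A(\eta^\ast)-\frac1n\sum_{i\in U}\kappa(\pi_i)\Bigr)_+\to0 .
\]

It remains to bound the mean from above. Let $\lambda'=\lambda-\varepsilon$ and $0\le t\le\varepsilon$. The pair $(J^{\lambda'},Z^t)$ reveals something about a given document with probability at most $\lambda$. Hence it can be simulated from $J$, coordinate by coordinate. Differentiation with respect to the $n$ probabilities of revealing the $Z_i$, and concavity of $\kappa$, give
\[
-\frac{d}{dt}H(Y\mid\mathcal{O},J^{\lambda'},Z^t)=(1-\lambda')\sum_{i=1}^nI(Y_i;Z_i\mid\mathcal{O},J^{\lambda'}_{-i},Z^t_{-i})\ \ge\ (1-\lambda')\sum_{i=1}^n\E\kappa(\pi_i).
\]
Integrate over $t$ and let $n\to\infty$, then $\varepsilon\to0$. By \eqref{eq:deriv}, $\limsup n^{-1}\sum_{i=1}^n\E\kappa(\pi_i)\le A(\eta^\ast)$. This proves \eqref{eq:claim}.

In addition, $|U|/n\to1-\lambda$. The average of the $\pi_i$ over $U$ is a conditional expectation of the average of the $Y_i$ over $U$, so it converges to $p$. By \eqref{eq:kappa}, the mean of a distribution on $[0,1]$ and its integrals of $\kappa$ for rational $z$ determine all its moments. The set of these distributions is weakly compact, and the lemma follows. \qed

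\medskip
\textbf{Proof of Theorem~\ref{th:main}.} Among the rules based on $(\mathcal{O},J)$, expected precision is maximised by selecting the $k$ largest posterior probabilities. The conditional expected precision is then their average. By Lemma~\ref{le:law}, this average converges in probability to the mean of $\pi^{\eta^\ast}$ over its upper $\alpha$-tail, which is $\Pi_\alpha(\rho^\ast)$.

For $\mathcal{O}=V$, the expected precision is the same on all of $\mathcal{P}_n$. This gives (ii) and the lower bound in (i). For an arbitrary selection rule, Lemma~\ref{le:HS} shows that the infimum over $\mathcal{P}_n$ is at most the optimal value for $\mathcal{O}=F$. This gives the upper bound. Recall is precision times $k/\sum_{i\in U}Y_i$. This factor does not depend on the rule and converges in probability to $\alpha/p$, so the statements on recall follow. The same argument, applied to the average of $\min\{a\pi_i,b(1-\pi_i)\}$ over $U$, proves Remark~\ref{rm:comments}~(ii).

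For (iii), let $\tilde\P$ be the mixture of the distributions of $(Y,V)$ with respect to a fixed positive continuous density for $(p,\Delta)$. Draw $t$ uniformly from $[1-n^{-1/2},1]$ and keep each judgement with probability $t$. Rank $U$ by the posterior probabilities under $\tilde\P$, given $V$ and the judgements that were kept.

The parameters within distance $n^{-1/2}$ of the true ones have prior mass at least $c/n$. The divergence of the true distribution of $(Y,V)$ from each of their distributions is $O(1)$, by data processing. Hence $\KL(\P\,\|\,\tilde\P)=O(\log n)$. Let $\pi_i(\lambda')$ and $\tilde\pi_i(\lambda')$ be the posterior probabilities of $Y_i=1$ under $\P$ and $\tilde\P$ given $(V,J_{-i}^{\lambda'})$. Reveal the labels at independent uniform times in $[0,1]$. The chain rule in this order and Pinsker's inequality give
\[
2\int_0^1\sum_{i=1}^n\E\bigl(\pi_i(\lambda')-\tilde\pi_i(\lambda')\bigr)^2d\lambda'\ \le\ \KL(\P\,\|\,\tilde\P)=O(\log n).
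\]
Therefore $n^{-1}\sum_i\E|\pi_i(t\lambda)-\tilde\pi_i(t\lambda)|\to0$. Up to $o(1)$, the ranking thus has the expected precision of the ranking by $\pi_i(t\lambda)$.

Fix $\lambda'<\lambda$ with a unique maximiser $\eta'$. For large $n$, the ranking by $\pi_i(t\lambda)$ uses more information than that by $\pi_i(\lambda')$, and so is at least as good. The set $U$ is an independent thinning of the set of documents not judged by $J^{\lambda'}$. By Lemma~\ref{le:law}, the latter ranking therefore has limiting precision $\Pi_\alpha(\Delta\sqrt{\eta'})$ on $U$. By Remark~\ref{rm:comments}~(i) we may let $\lambda'\uparrow\lambda$, and then $\eta'\to\eta^\ast$. \qed


\section{Comparison with the plug-in classifier}
\label{se:plugin}

The classical plug-in classifier estimates $\mu_0$, $\mu_1$ and $\Sigma$ from the judged documents and ranks by Fisher's score $(\hat\mu_1-\hat\mu_0)^\top\hat\Sigma^{-1}x$. Given these estimates, the scores on $U$ are independent and binormal with equal variances. For $\lambda>\gamma$, their standardised mean difference converges in probability to $\Delta\sqrt{\eta_{\mathrm{F}}}$ with
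\[
\eta_{\mathrm{F}}=\frac{(\lambda-\gamma)\,s}{\lambda s+\gamma},
\]
see \citet[Proposition~2.1 and the comment following it]{WangJiang}. So the limiting precision is $\Pi_\alpha(\Delta\sqrt{\eta_{\mathrm{F}}})$. For $\lambda<\gamma$ the score is not defined, and we put $\eta_{\mathrm{F}}=0$ whenever $\lambda\le\gamma$. Note that $\eta_1$ is the value of $\eta_{\mathrm{F}}$ for $\lambda=1$, i.e.\ the efficiency of Fisher's score trained on $n$ judged documents.

\begin{corollary}\label{co:compare}
Fix $p,\gamma\in(0,1)$, and let $\eta^\ast$ denote any maximiser of $\Psi$.
\begin{itemize}
\item[(i)] For all $\Delta>0$ and $\lambda\in(0,1)$ we have $\eta_{\mathrm{F}}<\eta^\ast<\eta_1$. In the setting of Theorem~\ref{th:main}, the plug-in classifier is therefore strictly suboptimal at every top fraction.
\item[(ii)] There are $c,C>0$, depending only on $p$ and $\gamma$, such that $\eta_1-\eta^\ast\le C\exp(-c\Delta^2)$ for all $\Delta>0$ and $\lambda\in(0,1)$.
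\item[(iii)] For every sufficiently small $\lambda_0>0$ there is a $\Delta$ such that the limits in Theorem~\ref{th:main}, as functions of $\lambda$, jump at $\lambda_0$ for every $\alpha$.
\end{itemize}
\end{corollary}
\textbf{Proof.} Let $v=p(1-p)$ and
\[
g(x)=\frac{v}{1+vx}-\E\,\mathrm{Var}(Y_1\mid\sqrt x\,Y_1+N).
\]
The first term is the error of the best linear estimate, so $g\ge0$. Both terms are smooth and equal $v-v^2x+O(x^2)$ near zero \citep{GuoWuShamaiVerdu}, so $g(x)\le Cx^2$. The second term equals $-2H_p'(x)$ \citep{GuoShamaiVerdu}. Differentiation of \eqref{eq:Psi} now gives
\begin{equation}\label{eq:Psiprime}
2\Psi'(\eta)=\frac{Q(\eta)}{(1+s\eta)\,(\beta+(\gamma+s)\eta)\,(1-\eta)}+(1-\lambda)\,\Delta^2g(\Delta^2\eta),
\end{equation}
where
\[
Q(\eta)=\lambda s\,(\beta+(\gamma+s)\eta)(1-\eta)-\gamma(1+s)^2\eta .
\]

(i) The polynomial $Q$ is concave with $Q(0)>0$. For $\lambda>\gamma$, substitution gives $Q(\eta_{\mathrm{F}})=\gamma s(1-\lambda)(1-\eta_{\mathrm{F}})^2>0$. Hence $\Psi'>0$ on $[0,\eta_{\mathrm{F}}]$. On $[\eta_1,1)$ we have $G'\le0$ and $H_p'<0$, so $\Psi'<0$.

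(ii) From $\Psi(\eta^\ast)\ge\Psi(\eta_1)$, $G''\le-\gamma/2$ and the Bhattacharyya bound $H_p(x)\le\exp(-x/8)$ we get
\begin{equation}\label{eq:gap}
\frac\gamma4(\eta_1-\eta^\ast)^2\ \le\ G(\eta_1)-G(\eta^\ast)\ \le\ \exp(-\Delta^2\eta^\ast/8)\ \le\ 1 .
\end{equation}
Since $1-\eta_1\ge\gamma$, we also have
\[
G(\eta_1)-G(\eta^\ast)\ \ge\ \frac\beta2\log\frac{1+s}{1+(1+s)\eta^\ast/\beta}+\frac\gamma2\log\gamma .
\]
So $\eta^\ast$ is bounded away from zero for large $\Delta$, uniformly in $\lambda$. Then \eqref{eq:gap} gives the claim for large $\Delta$. Enlarging $C$ covers the remaining values.

(iii) As $\Delta\to\infty$ we have $\eta_1\to\beta$. By (ii) there is a $\Delta_1$ for which all maximisers exceed $\beta/2$, for every $\lambda$. For $\Delta\le\Delta_1$, \eqref{eq:Psiprime} implies
\[
2\Psi'(\eta)\ \le\ \lambda\Delta_1^2-\gamma\eta+C\Delta_1^6\eta^2 .
\]
Fix $\eta_0\in(0,\beta/2)$ with $C\Delta_1^6\eta_0\le\gamma/2$, and let $\lambda=\lambda_0<\gamma\eta_0/(2\Delta_1^2)$. Then $\eta_0$ is not a maximiser for any $\Delta\le\Delta_1$. Consider the set of $\Delta\in(0,\Delta_1]$ with a maximiser below $\eta_0$, and the set with a maximiser above $\eta_0$. Both are relatively closed, and together they cover the interval. The first contains all small $\Delta$, because $\eta_1\to0$ as $\Delta\to0$. The second contains $\Delta_1$. By connectedness, some $\Delta$ has maximisers on both sides of $\eta_0$. The monotonicity in Remark~\ref{rm:comments}~(i) shows that $\eta^\ast$ jumps at $\lambda_0$ for this $\Delta$. \qed

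\medskip
For example, let $p=1/2$, $\Delta=2$, $\gamma=1/5$ and $\lambda=1/4$. Then $\eta_{\mathrm{F}}=1/9$, whereas $Q(1/4)>0$ shows that $\eta^\ast>1/4$. Here the plug-in classifier achieves less than half of the attainable efficiency.


\section{Conclusions}
\label{se:concl}

We have computed the binormal benchmark for methods that must learn the means and the covariance matrix from the collection which they rank. Thresholding a posterior probability remains optimal, and one ranking still serves every $k$. But it is the posterior probability given the span of the features of the whole collection. Inserting estimates from the judged documents into the population formula loses precision at every top fraction.

Whether the benchmark can be reached in polynomial time is not settled here. The evidence of \citet{DavisDiazWang} for unlabelled data suggests that it cannot when $\lambda$ is small and $\Delta$ is large.

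\end{document}
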